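\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\im}{\mathbf{j}}

\begin{document}

\title{A Short Proof of the Grounding Formula for Directed Dynamical Networks via Input Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stable network of identical single-input single-output LTI systems, joined by nonnegatively weighted directed edges and driven by uncorrelated stationary noises with a common power spectral density. Shahrampour and Preciado showed that, up to the noise level, a squared edge weight equals the drop in one diagonal entry of the inverse cross-power spectral density matrix when the receiving node is grounded. We give a short proof that computes no transfer function. The diagonal entry measures the input needed to make one node oscillate while all other outputs vanish, and grounding a node saves exactly the input that cancels the signal arriving at it. The proof covers every excited frequency at which the formula has a meaning, that is, at which the original and the grounded spectral matrices are finite and invertible. This includes frequencies at which an isolated node has a pole.
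\end{abstract}

\section{Introduction}

Inferring who influences whom from measured fluctuations is a recurring problem in biology, physics and engineering. In the control literature, Materassi and Salapaka \cite{MS} approach it through Wiener filters, and Hayden, Yuan and Gon\c{c}alves \cite{HYG} through spectral factorization. Other methods intervene on the network. Nabi-Abdolyousefi and Mesbahi \cite{NM} identify undirected consensus networks by knocking out nodes, and Suzuki \emph{et al.}\ \cite{Suzuki} apply knock-outs to heterogeneous subsystems with input-output data. Shahrampour and Preciado combined knock-out, or \emph{grounding}, with spectral measurements, first for first-order nodes \cite[Thms.~15 and 17]{SP1} and then for identical nodes of any order \cite[Thm.~7]{SP}. Their proof of the latter result applies the Woodbury identity to a Kronecker-product realization, sums the contributions of the noises, expands the inverse spectral matrix into four terms, and compares two such expansions. In statistics, there is a shorter route to static identities of this kind. One writes the inverse covariance of a linear structural equation model as the Gram matrix of its coefficients \cite{LB}, and observes that an intervention alters a single row of coefficients \cite[Prop.~1]{SSBU}. This route carries over to dynamical networks once the inverse of the network transfer matrix has been calculated.

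The proof given here shows that this calculation is unnecessary. We keep the interpretation of a diagonal entry as a squared norm, but we never determine the vector whose norm is taken. It suffices to know that the vectors for the original and the grounded network differ by one extra entry, which is minus the edge weight. The reason is that a grounded node can be put back, at rest, if its input cancels whatever its neighbors send to it. Trading a constraint for the source that enforces it is an old device of circuit theory, found in the substitution theorem \cite{DK} and in Middlebrook's null double injection \cite{Mid}. The formula is due to \cite{SP}; our contribution is its proof by this device, which to our knowledge has not appeared before.

Section II sets up the model, and Section III recalls the standard facts on linear systems that we use. Section IV contains the theorem and its complete proof. Its subsections, on which the proof does not depend, determine the frequencies at which the formula is defined (IV.A) and discuss Boolean (IV.B) and exact (IV.C) reconstruction. Section V concludes.

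\subsection*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$S_{y_ky_l}(\omega)$}]
\item[$\im$] Imaginary unit.
\item[$\mathbf{e}_i$] Unit vector with a one in the position labeled $i$.
\item[$M^{\ast}$] Conjugate transpose of $M$.
\item[$\|\cdot\|$] Euclidean norm.
\item[$S_{y_ky_l}(\omega)$] Cross-power spectral density (CPSD), the Fourier transform of $\mathbb{E}(y_k(t)y_l(t-\tau))$; for $k=l$, the power spectral density (PSD).
\end{IEEEdescription}

\section{Preliminaries \& Problem Description}

\subsection{Graph Theory}

A weighted directed graph on nodes $v_1,\ldots,v_N$, $N\geq2$, is encoded by a real \emph{connectivity matrix} $\mathbf{G}=[g_{kl}]$. For $k\neq l$, the entry $g_{kl}\geq0$ is the gain with which the output of $v_l$ enters $v_k$, and it is zero when there is no such edge. Diagonal entries may have either sign, so negated Laplacians are included. When a node is deleted, \emph{the remaining nodes keep their labels}, and vectors and matrices are indexed by these labels.

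\subsection{Dynamical Network Model \& Problem Statement}

Following \cite{SP}, let $A\in\mathbb{R}^{n\times n}$ and $b,c\in\mathbb{R}^n$, and let node $v_k$ obey
\begin{equation}
\dot{x}_k=Ax_k+b\Big(\sum_{l}g_{kl}\,y_l+w_k\Big),\qquad y_k=c^Tx_k,
\label{dynamics}
\end{equation}
where $w_k$ is a noise input. As in \cite{SP}, the state matrix $F=I_N\otimes A+\mathbf{G}\otimes bc^T$ of the network is Hurwitz, and all spectra refer to a stationary regime. We write $\mathbf{S}(\omega)=[S_{y_ky_l}(\omega)]$.

\begin{problem}
Determine the off-diagonal entries of $\mathbf{G}$, or at least their zero pattern, from the output CPSDs measured before and after single nodes are held at zero.
\end{problem}

\section{Theoretical Results}

The hypotheses on the noise are those of \cite{SP}.
\begin{description}
\item[A1.] The inputs $w_1,\ldots,w_N$ are zero-mean, wide-sense stationary and mutually uncorrelated, with a common PSD $S_w(\omega)$.
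\item[A2.] There is $\Omega>0$ such that $S_w(\omega)>0$ for all $\omega\in(-\Omega,\Omega)$.
\end{description}

The only result used in the proof of the theorem is the textbook rule for filtering a stationary process (see, e.g., \cite{Roz}), which is also the starting point of \cite{SP}.

\begin{lemma}[Filtering rule]\label{filter}
Consider a system $\dot{\mathbf{x}}=F_0\mathbf{x}+B\mathbf{w}$, $\mathbf{y}=C\mathbf{x}$, in which $\mathbf{x}$ and $\mathbf{w}$ are jointly wide-sense stationary and $\mathbf{w}$ has CPSD matrix $\Phi(\omega)$. On the frequencies for which $\im\omega$ is not an eigenvalue of $F_0$, the output has CPSD matrix $H\Phi H^{\ast}$, where $H=C(\im\omega I-F_0)^{-1}B$.
\end{lemma}

As usual, the value of an output density at a single frequency is the one given by this rule. For the network \eqref{dynamics}, (A1) gives $\mathbf{S}=S_wHH^{\ast}$.

We need no expression for $H$, only its meaning: it maps the complex amplitudes of a sinusoidal input to those of the output. That is, $H\mathbf{u}=\mathbf{z}$ holds if and only if there are states $\xi_k\in\mathbb{C}^n$ such that
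\begin{equation}
\im\omega\,\xi_k=A\xi_k+b\Big(\sum_l g_{kl}\,z_l+u_k\Big),\qquad z_k=c^T\xi_k,\qquad\text{for every node }v_k.
\label{phasor}
\end{equation}

\section{Reconstruction Methodologies}

\begin{definition}[Grounded network \cite{SP}]
The network \emph{grounded at} $v_j$ is obtained from \eqref{dynamics} by setting $x_j\equiv0$ and discarding the equation of $v_j$. Its state, transfer and output CPSD matrices are denoted by $\widetilde{F}_j$, $\widetilde{H}_j$ and $\widetilde{\mathbf{S}}_j$.
\end{definition}

The grounded network has the same form as the original one, so Section III applies to it with all indices restricted to $k,l\neq j$. Speaking of $\widetilde{\mathbf{S}}_j$ presupposes, here as in \cite{SP}, that this network is also observed in a stationary regime. Such a regime exists, for instance, when $\widetilde{F}_j$ is Hurwitz.

The formula below involves the inverses of two spectral matrices, so these inverses must exist. We call $\omega_0\in(-\Omega,\Omega)$ \emph{admissible} for $v_j$ if $\im\omega_0$ is not an eigenvalue of $\widetilde{F}_j$ and both $\mathbf{S}(\omega_0)$ and $\widetilde{\mathbf{S}}_j(\omega_0)$ are invertible. This condition is implicit in \cite{SP}. It costs no generality, because at every other frequency of the interval the formula is undefined (Proposition \ref{range}).

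\begin{theorem}[Grounding formula {\cite[Thm.~7]{SP}}]\label{main}
Let the network \eqref{dynamics} satisfy (A1)--(A2), let $i\neq j$, and let $\omega_0$ be admissible for $v_j$. Then
\begin{equation}
g_{ji}=\Big[S_w(\omega_0)\Big([\mathbf{S}^{-1}(\omega_0)]_{ii}-[\widetilde{\mathbf{S}}_j^{-1}(\omega_0)]_{ii}\Big)\Big]^{1/2}.
\label{formula}
\end{equation}
\end{theorem}

In \cite{SP} the grounded nodes are renumbered $1,\ldots,N-1$, so the last entry in \eqref{formula} appears there in position $(i,i)$ for $i<j$ and in position $(i-1,i-1)$ for $i>j$.

\begin{IEEEproof}
All matrices are evaluated at $\omega_0$. Since $\mathbf{S}=S_wHH^{\ast}$ is invertible, so is $H$, and $S_w\mathbf{S}^{-1}=(H^{-1})^{\ast}H^{-1}$. The same holds for the grounded network. Hence
\begin{equation}
S_w[\mathbf{S}^{-1}]_{ii}=\|\mathbf{u}\|^2,\qquad S_w[\widetilde{\mathbf{S}}_j^{-1}]_{ii}=\|\widetilde{\mathbf{u}}\|^2,
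\label{norms}
\end{equation}
where $\mathbf{u}$ and $\widetilde{\mathbf{u}}$ are the unique inputs that produce the output $\mathbf{e}_i$ in the two networks.

Drive the grounded network with $\widetilde{\mathbf{u}}$, and put $v_j$ back with state $0$ and input $-g_{ji}$. Its output is zero, so the equations \eqref{phasor} of the other nodes still hold. Its own equation reads $0=b(g_{ji}-g_{ji})$, so it holds too. The full network now has output $\mathbf{e}_i$. Therefore $\mathbf{u}$ is $\widetilde{\mathbf{u}}$ with the extra entry $-g_{ji}$, and
\[
\|\mathbf{u}\|^2=\|\widetilde{\mathbf{u}}\|^2+g_{ji}^2.
\]
Together with \eqref{norms} and $g_{ji}\geq0$, this is \eqref{formula}.
\end{IEEEproof}

\begin{remark}
The shortest alternative we know is the Gram matrix route mentioned in the Introduction. It also uses \eqref{norms}. It then introduces the nodal transfer function $h(s)=c^T(sI_n-A)^{-1}b$, eliminates the states to find $H^{-1}=h(\im\omega_0)^{-1}I_N-\mathbf{G}$ and its grounded counterpart, and compares their columns. The proof above does without $h$ and without the elimination. Moreover, the elimination, like the Woodbury step in \cite{SP}, requires $\im\omega_0I_n-A$ to be invertible. It fails for integrator nodes at $\omega_0=0$, for example, where a further argument such as a passage to the limit is needed. The proof above has no such special case.
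\end{remark}

\subsection{Admissible Frequencies}

We now check that Theorem \ref{main} omits no frequency at which \eqref{formula} makes sense.

\begin{proposition}\label{range}
Let the network \eqref{dynamics} satisfy (A1)--(A2), let $\omega_0\in(-\Omega,\Omega)$, and put $s=\im\omega_0$.
\begin{enumerate}[\itshape i)]
\item If $s$ is an eigenvalue of $\widetilde{F}_j$, then it is a pole of $\widetilde{H}_j$, so $\widetilde{\mathbf{S}}_j=S_w\widetilde{H}_j\widetilde{H}_j^{\ast}$ has no finite value at $\omega_0$.
\item If $s$ is not an eigenvalue of $A$ and $h(s)=0$, then $\mathbf{S}(\omega_0)=0$.
\item In all other cases, $\omega_0$ is admissible for $v_j$.
\end{enumerate}
In particular, if $h\not\equiv0$, all but finitely many frequencies in $(-\Omega,\Omega)$ are admissible.
\end{proposition}

\begin{IEEEproof}
There is no $r\neq0$ with $Ar=sr$ and $c^Tr=0$, since $\mathbf{e}_1\otimes r$ would be an eigenvector of the Hurwitz matrix $F$ for the imaginary eigenvalue $s$. By the same argument for left eigenvectors, there is no $p\neq0$ with $p^TA=sp^T$ and $p^Tb=0$.

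\emph{i)} If an eigenvector of $\widetilde{F}_j$ for $s$ had zero output, any of its nonzero blocks would be such an $r$. If a left eigenvector annihilated the input matrix, any of its nonzero blocks would be such a $p$. An eigenvalue with no eigenvector of either kind is an observable and controllable mode (the Popov--Belevitch--Hautus test), and is therefore a pole of the transfer matrix \cite{Kai}.

\emph{ii)} For every input, \eqref{phasor} gives $z_k=h(s)(\sum_lg_{kl}z_l+u_k)=0$. Thus $H=0$.

\emph{iii)} Suppose an input $\mathbf{u}$ produces zero output in either network. Then \eqref{phasor} reduces to $(sI_n-A)\xi_k=bu_k$ and $c^T\xi_k=0$. If $s$ is not an eigenvalue of $A$, this gives $h(s)u_k=0$, with $h(s)\neq0$. If it is, multiplying by a left eigenvector $p^T$ gives $(p^Tb)u_k=0$, with $p^Tb\neq0$. In both cases $\mathbf{u}=0$. So $H$ and $\widetilde{H}_j$ are invertible, and since $S_w(\omega_0)>0$, so are the two spectral matrices.
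\end{IEEEproof}

\subsection{Boolean Reconstruction of Directed Networks}

By Theorem \ref{main}, the edge from $v_i$ to $v_j$ is present exactly when grounding $v_j$ lowers the entry labeled $(i,i)$ of the inverse spectral matrix. This is the test used in \cite{SP}, and it needs no knowledge of $S_w$. Since our proof never compares one node with another, it justifies the test for unequal nodes as well.

\begin{corollary}
Let each node $v_k$ in \eqref{dynamics} have its own matrices $(A_k,b_k,c_k)$, with the network state matrix still Hurwitz. Let the noises be as in (A1), except that $w_k$ has its own PSD $S_{w_k}$, positive on $(-\Omega,\Omega)$. Then, for $i\neq j$ and $\omega_0$ admissible for $v_j$,
\[
[\mathbf{S}^{-1}(\omega_0)]_{ii}-[\widetilde{\mathbf{S}}_j^{-1}(\omega_0)]_{ii}=\frac{g_{ji}^2}{S_{w_j}(\omega_0)}.
\]
\end{corollary}

\begin{IEEEproof}
Lemma \ref{filter} with $\Phi=\mathrm{diag}(S_{w_k})$ replaces \eqref{norms} by
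\[
[\mathbf{S}^{-1}]_{ii}=\sum_k\frac{|u_k|^2}{S_{w_k}},\qquad
[\widetilde{\mathbf{S}}_j^{-1}]_{ii}=\sum_{k\neq j}\frac{|\widetilde{u}_k|^2}{S_{w_k}}.
\]
As before, $\mathbf{u}$ is $\widetilde{\mathbf{u}}$ with the extra entry $u_j=-g_{ji}$.
\end{IEEEproof}

\subsection{Exact Reconstruction of Directed Networks}

Return to identical nodes and (A1)--(A2). To obtain the weights from \eqref{formula}, one also needs $S_w(\omega_0)$. It is shown in \cite[Lemma~5]{SP} how to find it from $h$ and an eigenpair of $\mathbf{G}$, and this too follows by asking which input produces a given output. Let $\mathbf{G}\mathbf{q}=\lambda\mathbf{q}$ with $\mathbf{q}\neq0$, and let $\omega_0$ be admissible, with $s=\im\omega_0$ not an eigenvalue of $A$. Then $h(s)\neq0$ by Proposition \ref{range}. The states $\xi_k=(sI_n-A)^{-1}b\,q_k/h(s)$ solve \eqref{phasor} with input $(h(s)^{-1}-\lambda)\mathbf{q}$ and output $\mathbf{q}$. Since $S_w\,\mathbf{q}^{\ast}\mathbf{S}^{-1}\mathbf{q}=\|H^{-1}\mathbf{q}\|^2$, we obtain
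\[
S_w(\omega_0)=\frac{|h(s)^{-1}-\lambda|^2\,\|\mathbf{q}\|^2}{\mathbf{q}^{\ast}\mathbf{S}^{-1}(\omega_0)\,\mathbf{q}}.
\]

\section{CONCLUSIONS}

We have proved the grounding formula of Shahrampour and Preciado, under their model and noise assumptions, at every excited frequency where it is defined. The proof rests on two observations. A diagonal entry of the inverse spectral matrix is, up to the noise level, the squared norm of the input that excites one output alone. Grounding another node removes one entry of that input, and this entry is minus the edge weight. Neither observation requires solving the dynamics of a node or of the network.

\end{document}
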